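# Distributed Control for VTOL UAVs to Pass a Planar Virtual Tube of Varying Width: Separation Threshold and Passing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan et al. proved that distributed control brings Vertical TakeOff and Landing (VTOL) Unmanned Aerial Vehicles (UAVs) safely through a straight virtual tube of constant width in some finite time. We keep their UAV model and treat planar tubes whose walls have slope at most $\sigma$, including tubes that narrow to one lane. Let $D$ be the safety distance. If the UAVs start more than $D\sqrt{1+\sigma^2}$ apart, an asynchronous local rule, sampled often enough, brings all of them through safely in time linear in their number and the distance to be flown. For $0<\sigma<1$, this threshold cannot be lowered even by centralized control. Given a common clock, equal speed limits and a known margin above the threshold, a second local rule comes within a constant factor of the centralized optimal time, plus a constant, from every admissible start. The factor depends only on $\sigma$ and the margin. Both rules assume exact sensing and a known tube, and neither uses IDs or messages. Both extend to curved tubes, with a distortion factor in the separation and the time. We also give a topological obstruction to continuous control where a wide section is followed by a narrow one.

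**Index Terms:** Distributed control, swarm, UAVs, virtual tube, bottleneck, passing time.

## I. Introduction

Low-altitude airways must fit between buildings and restricted zones, so their width changes along the route. An operator needs to know that UAVs entering such an airway will leave it safely, and also when the last one will leave.

Quan, Fu, Li, Wei, Gao and Cai [1] formulated the *virtual tube passing problem* for a straight tube of constant width. Their Theorem 1 states that a saturated gradient controller avoids conflict and brings every UAV near the finishing line in finite time. Later work treats curved tubes [2], [3], and quadrangle and trapezoid tubes [4], [5]. Congestion has been addressed by speed and density planning [6] and by centralized density feedback [7]. To our knowledge, none of these works bounds the closed-loop passing time against the optimum.

Related questions have been studied in other models. Passos et al. [8] calculate the throughput of prescribed formations. Borowiecki et al. [9] obtain constant-factor distributed evacuation on grid graphs, using IDs and messages. Banyassady et al. [10] find tight separation bounds for centralized planning of unlabeled discs in simple polygons.

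A narrowing tube raises two difficulties.

- **Jamming.** The proof in [1] rests on the fact that nothing pushes the leading UAV backward, but a converging wall does. The theorem of [2], as restated in [3, Theorem 1], asserts passage whenever the tube is wide enough for one robot. Section VI shows that one-robot width alone cannot guarantee passage.
- **Using all lanes.** Single-file passage wastes a wide gate. UAVs that see only their neighbors must spread an arbitrary, possibly interlocked, crowd over its lanes.

We resolve both. Let $D$ be the safety distance, $\sigma$ a bound on the wall slope, and $\kappa=\sqrt{1+\sigma^2}$.

- *Passing with a deadline* (Theorem 1). Initial separation above $\kappa D$ suffices for a sampled rule with no common clock, and the passing time has an explicit linear bound. The case $\sigma=0$ gives the guarantees of [1, Theorem 1] under the same assumptions on the UAVs.
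- *Optimal order of time* (Theorem 2). With a common clock and a known separation margin, a local rule matches the centralized optimum up to a constant factor and an additive constant. The factor depends only on the slope, the margin and the ratio of the speed limits.
- *Sharp threshold* (Theorem 3). For $0<\sigma<1$, separation $\kappa D$ can make passage impossible.
- *Need for switching* (Theorem 4). A continuous closed loop, in the sense defined there, fails from some start if a sufficiently wide chamber precedes a section that cannot hold all UAVs abreast.

Section II formulates the problems and Section III gives two geometric lemmas. Sections IV and V present the controllers, and Section VI the impossibility results. Section VII concludes. The safety proofs are in Section VIII.

## II. Problem Formulation

### A. UAV Control Model

As in [1], $M$ UAVs fly at one altitude according to
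$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{\mathrm c,i}),\qquad \|\mathbf v_{\mathrm c,i}\|\le v_{\mathrm m,i},$$
with $l_i>0$ and $\|\mathbf v_i(0)\|\le v_{\mathrm m,i}$. The *filtered position* of [1], $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l_i$, satisfies
$$\dot{\boldsymbol\xi}_i=\mathbf v_{\mathrm c,i},\qquad \|\boldsymbol\xi_i-\mathbf p_i\|\le r_{\mathrm v}:=\max_j v_{\mathrm m,j}/l_j. \tag{1}$$
We may therefore specify a command by specifying a motion of $\boldsymbol\xi_i=(x_i,y_i)$ with speed at most $v_{\mathrm m,i}$.

From now on, "position" means filtered position, and "down" means decreasing $y$ in the horizontal plane. Put $D=2r_{\mathrm s}$, where $r_{\mathrm s}$ is the safety radius, and let $\underline v=\min_i v_{\mathrm m,i}$ and $\bar v=\max_i v_{\mathrm m,i}$.

### B. Virtual Tube Model

Let $I$ be a closed interval, possibly unbounded, with right endpoint $0$. The set of permitted positions is
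$$\mathcal T=\{(x,y):x\in I,\ a(x)\le y\le b(x)\},$$
where $a\le b$ are $\sigma$-Lipschitz. Wall clearance is already included, so a section of width $w(x)=b(x)-a(x)=0$ admits one UAV. The finishing line is $x=0$. A motion is *safe* if all UAVs present stay in $\mathcal T$ at mutual distances greater than $D$.

### C. Passing Problems

**Assumption 1.** Each UAV knows $\mathcal T$ and its own position. It detects the unlabeled positions within distance $R$. By (1), a physical detection radius of $R+2r_{\mathrm v}$ suffices.

**Assumption 2.** All UAVs start in $\mathcal T$ with $x_i(0)<0$. We write $L=\max_i|x_i(0)|$.

**Assumption 3.** Initial mutual distances exceed $\kappa D$.

**Assumption 3′.** Initial mutual distances are at least $\lambda>\kappa D$. The UAVs know $\lambda$ and $\underline v$ and share a clock.

**Assumption 4.** A UAV quits on reaching $x=0$ and then affects no other UAV.

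Let $T$ be the time at which the last UAV quits. Let $T^*$ be the infimum of $T$ over all safe motions from the same start, including centrally planned ones.

- **Basic passing problem.** Under Assumptions 1–4, produce a safe motion with $T<\infty$.
- **Fast passing problem.** Under Assumptions 1, 2, 3′ and 4, produce a safe motion with $T$ of the order of $T^*$.

The UAVs know neither $M$ nor $L$.

## III. Preliminaries

### A. Glide Paths

The *height* of a point is $e=y-a(x)$. The *glide path* from a point with abscissa $x_0$ and height $e_0$ is
$$y=\min\{a(x)+e_0,\ b(x)\},\qquad x\ge x_0.$$
It is a $\sigma$-Lipschitz graph in $\mathcal T$.

**Lemma 1.** Let $\delta\ge0$ and $q_x\le p_x+\delta$. Every point of a $\sigma$-Lipschitz graph running forward from $\mathbf p$ is at distance at least $\|\mathbf p-\mathbf q\|/\kappa-2\delta$ from $\mathbf q$.

*Proof.* Such a point is $\mathbf p+\mathbf c$ with $c_x\ge0$ and $|c_y|\le\sigma c_x$. The vector $\mathbf r=\mathbf q-\mathbf p-(\delta,0)$ has $r_x\le0$. Its angle with $\mathbf c$ is thus at least $\pi/2-\arctan\sigma$, so $\|\mathbf r-\mathbf c\|\ge\|\mathbf r\|/\kappa$. Two uses of the triangle inequality finish the proof. $\square$

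### B. The Core of a Tube

Define
$$w_*(x)=\min_{x\le s\le0}w(s),\qquad f=a+w_*,\qquad z=y-f(x).$$
The *core* is the part of $\mathcal T$ where $z\le0$. The function $w_*$ is nondecreasing, and $f(0)=b(0)$. Along a glide path,
$$\min\{e_0,w_*(x_0)\}\le e\le e_0, \tag{2}$$
so $z$ never exceeds its initial value, and a glide in the core has constant height.

**Lemma 2.** The function $f$ is $\sigma$-Lipschitz, and $w_*$ is constant on every interval on which $f<b$.

*Proof.* Let $x<x'$. Monotonicity of $w_*$ gives $f(x')-f(x)\ge-\sigma(x'-x)$. The upper bound is clear if $w_*(x)=w_*(x')$. Otherwise $w_*(x)=w(s)=w_*(s)$ for some $s\in[x,x']$, and
$$f(x')-f(x)\le b(x')-b(s)+a(s)-a(x)\le\sigma(x'-x).$$
In this case $f(s)=b(s)$, which proves the second claim. $\square$

Consequently, for two points at distance $\rho$,
$$|\Delta e|/\kappa\le\rho\le\kappa|\Delta x|+|\Delta e|,\qquad |\Delta z|/\kappa\le\rho\le\kappa|\Delta x|+|\Delta z|. \tag{3}$$

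## IV. Basic Virtual Tube Passing Problem

### A. Controller Design

UAV $j$ is *ahead of* UAV $i$ if $x_j>x_i$, or if $x_j=x_i$ and $y_j>y_i$. Each UAV has its own sampling instants, without accumulation. The first lies in $[0,h]$, and consecutive ones are at most $h$ apart. Before its first sample a UAV *holds*, meaning $\mathbf v_{\mathrm c,i}=\mathbf 0$.

**Controller A.** At each sample, UAV $i$ chooses its action until the next sample. If some UAV within distance $R$ is ahead of it, it holds. Otherwise it follows its glide path with $\dot x_i=v_{\mathrm m,i}/\kappa$.

Yielding to those in front is a familiar idea in crowd models [11]. Lemma 1 identifies the separation at which it is safe.

### B. Safety and Passing Time Analysis

**Lemma 3.** Under Assumptions 1–4, Controller A is safe if $R>\kappa D+6\bar vh$.

*Proof.* See the Appendix. $\square$

**Theorem 1.** Under Assumptions 1–4, let $R>\kappa D+6\bar vh$. Then Controller A is safe, and
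$$T\le\frac{\kappa(L+MR)}{\underline v}+Mh.$$

*Proof.* Safety is Lemma 3. Put $u=\underline v/\kappa$. For bookkeeping, let UAVs that have quit continue with $\dot x=u$. Rank the UAVs from the front, and let $x_{(k)}$ be the $k$th largest abscissa. We prove by induction on $k$ that
$$x_{(k)}(t)\ge\ell_k(t):=-L+ut-k(R+uh).$$

Suppose $x_{(k)}(t)<\ell_k(t)$. Then $t>h$, since $x_{(k)}\ge-L$. Let $i$ have rank $k$ at time $t$.

If $i$ is holding, then at its last sample $s\ge t-h$ it saw some $j$ ahead of it within distance $R$. Everyone ahead of a holding UAV stays ahead, so $j$ had rank less than $k$ at time $s$. Hence $k\ge2$ and
$$x_{(k)}(t)=x_i(s)\ge x_{(k-1)}(s)-R\ge\ell_{k-1}(t-h)-R=\ell_k(t),$$
a contradiction. Thus $\dot x_i\ge u$.

The piecewise linear function $x_{(k)}-\ell_k$ is therefore nondecreasing wherever it is negative. It starts positive, so it is never negative. Take $k=M$. $\square$

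**Remark 1.** For the tube of [1] we have $\kappa=1$, and Assumption 3 is the separation assumption of [1]. For any avoidance radius $r_{\mathrm a}>r_{\mathrm s}$, take $R=r_{\mathrm a}+r_{\mathrm s}$ and $h<(r_{\mathrm a}-r_{\mathrm s})/(6\bar v)$. These parameters do not depend on the initial state. To make the physical positions cross the finishing line, prolong the tube by $r_{\mathrm v}$ and use (1).

## V. Fast Virtual Tube Passing Problem

The bound in Theorem 1 charges every UAV a full time slot, however wide the tube is. The next controller runs a conveyor of transverse rows through the core. A timetable first empties the core and a buffer above it, from front to back. The remaining UAVs descend and board passing rows. Each row packs itself against the lower wall, so that one local observation shows whether the whole row is full.

### A. Parameters and Areas

Put
$$d=\frac{D+\lambda/\kappa}{2},\quad \eta=1-\frac{\kappa d}{\lambda},\quad H=\frac{3\kappa^2d}{\eta},\quad J=\Big\lceil\frac3\eta\Big\rceil,\quad \delta=\frac dJ,\quad P=\Big\lceil\frac Hd\Big\rceil+2.$$
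Then $D<d<\lambda/\kappa$, $H>3\kappa d$ and $PJ\ge24$.

A UAV is *inner* if initially $z\le H$, and *outer* otherwise. The lines $x\in d\mathbb Z$ are *stations*. Write
$$S(x)=d\lceil x/d\rceil,\qquad S_m=-d\lfloor(m-1)/(PJ)\rfloor.$$

Let $N(x)$ count the UAVs with $x_i(0)\le x$, and let $n(x)=\lfloor w(x)/d\rfloor+1$ be the number of lanes at $x$. The *congestion* of the initial state is
$$\Gamma=\max_{x\in I}N(x)/n(x).$$
It is used only in the analysis.

### B. Controller Design

Time is divided into rounds $m=0,1,\dots$. Each round has seven *ticks* of length $\kappa d/\underline v$. A UAV is *parked*, *queued* or a *rider*, and the riders on one station form a *row*. Vertical moves are uniform in time, and other moves have constant $\dot x$. A UAV with no instruction holds.

**Controller B.** In round $0$, each inner UAV with $z>0$ moves down by $\kappa dz/H$. The outer UAVs are then queued and the inner UAVs are parked. From its new position, each parked UAV computes its *release round*
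$$P\lfloor|x|/\delta\rfloor+\big(\lfloor e/d\rfloor\bmod P\big)+1. \tag{4}$$
In round $m\ge1$, a queued UAV is *active* if $x\ge S_m+(P+2)d$. The round has three stages.

1. **Advance (two ticks).** UAVs with release round $m$ become riders. Every rider glides from its abscissa $x$ to $S(x)+d$, quitting if it reaches $0$.

2. **Descend (two ticks).** In each tick, a rider moves vertically from height $e$ to $\max\{e-d,\ e'+d\}$, where $e'$ is the height of the next lower rider in its row. The lowest rider moves to $\max\{e-d,0\}$. In the first tick, each active UAV $i$ moves vertically to
$$y_i^+=\max\Big\{y_i-\kappa d,\ \ \max_{j\text{ under }i}(y_j+g_{ij}),\ \ f(x_i)+2\kappa d\Big\}. \tag{5}$$
Here $j$ is *under* $i$ if $j$ is queued, $|x_i-x_j|<d$ and $y_j<y_i$, and
$$g_{ij}=\sqrt{\kappa^2d^2-(x_i-x_j)^2}\in(\sigma d,\kappa d].$$
All positions are read at the start of the tick.

3. **Board (three ticks).** An active UAV $i$ with $z_i=2\kappa d$ is a *head*. It is *refused* if station $S(x_i)$ contains a UAV with $-d<z\le0$. Otherwise it moves down to $z=\kappa d$, follows that curve to $S(x_i)$, and moves down to $z=0$, using one tick per leg. It is then a rider.

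### C. Safety and Passing Time Analysis

The main result uses two lemmas.

**Lemma 4.** Under Assumptions 1, 2, 3′ and 4, with $R\ge4\kappa d$:

(i) Controller B needs only the permitted observations and speeds at most $\underline v$.

(ii) The UAVs stay in $\mathcal T$ at mutual distances at least $d$.

(iii) If a head is refused at station $S$, the row there has at least $\lfloor w_*(S)/d\rfloor+1$ riders.

*Proof.* See the Appendix. $\square$

**Lemma 5.** $L\le\bar vT^*$ and $\Gamma\le4d(\bar vT^*+D)/D^2$.

*Proof.* The first bound is clear. Take a safe motion with passing time $T$, and fix $x$. Each of the $N(x)$ UAVs starting at or behind $x$ visits a point $(x,\hat y_i)$ at some time $t_i\le T$. Safety at time $\min\{t_i,t_j\}$ gives
$$|\hat y_i-\hat y_j|+\bar v|t_i-t_j|>D.$$
The open $\ell^1$-balls of radius $D/2$ about the points $(\bar vt_i,\hat y_i)$ are therefore disjoint. Each has area $D^2/2$, and all lie in a rectangle with sides $\bar vT+D$ and $w(x)+D\le2d\,n(x)$. Compare areas. $\square$

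**Theorem 2.** Under Assumptions 1, 2, 3′ and 4, with $R\ge4\kappa d$, Controller B is safe, and
$$T\le\frac{7\kappa d}{\underline v}\Big(\Gamma+9\kappa PJ\Big\lceil\frac Ld\Big\rceil\Big)\le C\,\frac{\bar vT^*+d}{\underline v}. \tag{6}$$
The constant $C=28\kappa(d/D)^2+63\kappa^2PJ$ depends only on $\sigma$ and $\lambda/D$.

*Proof.* Safety is Lemma 4, and the second inequality follows from Lemma 5. Put $K=\lceil L/d\rceil$.

*Step 1: release.* By (4), all inner UAVs are released by round $PJ(K+1)$. If there is no outer UAV, call this round $m_0$ and go to Step 5.

Otherwise put $m_0=PJ(K+P+2)$. All queued UAVs are active in every round after $m_0$. An outer UAV has $H<b(x)-f(x)\le2\sigma L$, so $\sigma>0$ and $P+2<(2\sigma+5)K$. In either case,
$$m_0\le8\kappa PJK.$$

*Step 2: tracing delays.* We use a delay sequence, as in the analysis of packet routing [12]. Suppose UAV $i_{m_1}$ is still queued at the end of round $m_1>m_0$. For $m=m_1,\dots,m_0+1$, choose a term attaining the maximum in (5) for UAV $i_m$ in round $m$.

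- (a) If it is the first term, the UAV descended by $\kappa d$. Put $i_{m-1}=i_m$.
- (b) If it is the second term, let $i_{m-1}$ be a maximizing $j$.
- (c) If it is the third term, the UAV was a head and was refused. Put $i_{m-1}=i_m$.

In each case $i_{m-1}$ is queued at the end of round $m-1$. Let $n_a,n_b,n_c$ count the three cases, so that $m_1-m_0=n_a+n_b+n_c$.

*Step 3: counting (a) and (b).* A queued UAV has $f(x)\le y\le b(x)$, so its ordinate is within $\sigma L$ of $f(0)=b(0)$. Two queued UAVs with $|\Delta x|<d$ never exchange their vertical order, and their initial ordinates differ by more than $\sigma d$. Each step (b) thus lowers the *initial* ordinate of the traced UAV by more than $\sigma d$. Hence $n_b\le2K$.

Now follow the *current* ordinate of the traced UAV backward in time. It rises by $\kappa d$ in case (a), falls by at most $\kappa d$ in case (b), and does not fall in case (c). Hence $\kappa d(n_a-n_b)\le2\sigma L$, and $n_a\le4K$.

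*Step 4: counting (c).* Give a row on station $S$, after the advance of round $m$, the label $m-S/d$. A rider's label never changes.

Consider the quantity $m-S(x_{i_m})/d$ as $m$ decreases. It falls by one at steps (a) and (c). It does not rise at steps (b), because the abscissa changes by less than $d$. The $n_c$ refusals therefore come from rows with different labels, which have no rider in common.

Every traced UAV has $b(x_i)-f(x_i)>H$, and $b-f$ is $2\sigma$-Lipschitz. So $b>f$ on $[x_i,x_i+d]$, and in particular this interval does not reach $0$. The intervals of successive traced UAVs overlap, so their union is an interval. By Lemma 2, $w_*$ is constant on it. This constant equals $w(s)$ for some $s$ at or beyond the right endpoint of the union.

By Lemma 4(iii), each refusing row has at least $n(s)$ riders. No abscissa ever decreases, so all these riders started at or behind $s$. Thus
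$$n_c\le N(s)/n(s)\le\Gamma.$$

*Step 5: conclusion.* No UAV is parked or queued after round $m_0+6K+\lfloor\Gamma\rfloor+1$. All riders quit within $K$ more rounds. Including round $0$, the number of rounds is at most
$$m_0+7K+\Gamma+2\le\Gamma+9\kappa PJK.\qquad\square$$

**Remark 2.** Suppose all UAVs start behind the narrowest section, which has $n$ lanes, and $L\ge D$. For fixed $\sigma$ and $\lambda/D$ and equal speed limits $v$, both $T$ and $T^*$ are $\Theta((L+MD/n)/v)$. The constants have not been optimized. The coefficient of $L$ in (6) is large and grows like $\eta^{-2}$ near the threshold, while the coefficient of $\Gamma$ stays bounded.

### D. Curved Tubes

A *curved tube with distortion $\Lambda$* is a set $\Psi(\mathcal T)$ such that
$$\min\{\|\mathbf p-\mathbf q\|,R\}\le\|\Psi(\mathbf p)-\Psi(\mathbf q)\|\le\Lambda\|\mathbf p-\mathbf q\|\qquad(\mathbf p,\mathbf q\in\mathcal T). \tag{7}$$
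For example, consider a compact tube swept by disjoint normal segments of a $C^2$ curve, as in [2]. Suppose the segments have Lipschitz lengths on each side and avoid the centers of curvature. The normal coordinate map is then an injective local diffeomorphism on a compact set. It is therefore bi-Lipschitz, and satisfies (7) after rescaling the coordinates.

**Corollary 1.** Theorems 1 and 2 hold in $\Psi(\mathcal T)$ if the required initial separation and sensing radius are multiplied by $\Lambda$. In the time bounds, $\underline v$ becomes $\underline v/\Lambda$, the quantities $L$ and $\Gamma$ are measured in $\mathcal T$, and $C$ also depends on $\Lambda$.

*Proof.* Run the controller on the points $\Psi^{-1}(\boldsymbol\xi_i)$ with speed limits $v_{\mathrm m,i}/\Lambda$. By (7), its hypotheses hold, and the image motion is safe and respects the speed limits. Conversely, any safe motion in $\Psi(\mathcal T)$ pulls back to one with speed at most $\bar v$ and separation greater than $D/\Lambda$. So Lemma 5 holds with $D/\Lambda$ in place of $D$. $\square$

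## VI. Limits of Virtual Tube Passing

### A. The Separation Threshold

**Theorem 3.** Let $0<\sigma<1$ and $D<\lambda\le\kappa D$. There are a tube with $\sigma$-Lipschitz walls and positive width, and two initial positions at distance $\lambda$, from which no safe motion brings either UAV to the finishing line.

*Proof.* Put $w_0=\lambda(2/\kappa^2-1)\in(0,\lambda)$ and $x_0=-\lambda/\sigma$. On $I=(-\infty,0]$, let
$$b(x)=-a(x)=\tfrac12\max\{\lambda-2\sigma|x-x_0|,\ w_0\}.$$
Start at $\boldsymbol\xi_{1,2}=(x_0,\pm\lambda/2)$. We claim that $y_1>w_0/2$ and $y_2<-w_0/2$ forever, which prevents arrival.

Up to and including a first failure, both UAVs lie in the rhombus $|y|+\sigma|x-x_0|\le\lambda/2$. Hence $\mathbf r=\boldsymbol\xi_1-\boldsymbol\xi_2$ satisfies $|r_y|+\sigma|r_x|\le\lambda$. The equality $|r_x|=\sigma r_y$ would give $\|\mathbf r\|=\kappa r_y\le\lambda/\kappa\le D$, which is unsafe. So the initial inequality $|r_x|<\sigma r_y$ persists, and
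$$r_y>\|\mathbf r\|/\kappa>D/\kappa\ge\lambda/\kappa^2.$$
Thus $y_1>\lambda/\kappa^2-\lambda/2=w_0/2$, and likewise $y_2<-w_0/2$. No failure occurs. $\square$

### B. An Obstruction to Continuous Control

Let $t_1$ be the time of the first arrival. Call a closed loop *continuous* if $t_1$ is finite and the configuration at time $st_1$ depends continuously on the initial configuration and $s\in[0,1]$ jointly. This holds for a locally Lipschitz feedback, even a centralized or time-varying one, if a first arrival always occurs and has $\dot x_i>0$.

Topological obstructions to continuous motion planning were developed by Farber [13]. The nested rotating configurations used below are known from the topology of discs in a strip [14].

**Theorem 4.** Let $M\ge2$ and $\lambda>D$. Suppose that $w(x_0)\le(M-1)D$ for some $x_0<0$, and that $\mathcal T\cap\{x<x_0\}$ contains a closed disc of diameter $(M-1)\lambda$. Then no closed loop is both continuous and safe on all initial configurations at rest with separation at least $\lambda$.

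*Proof.* Let $\mathbf c_M$ be the center of the disc. For $\mathbf u=(\mathbf u_1,\dots,\mathbf u_{M-1})\in(S^1)^{M-1}$, define
$$\mathbf c_j=\mathbf c_{j+1}-\tfrac\lambda2\mathbf u_j,\qquad \boldsymbol\xi_{j+1}=\mathbf c_{j+1}+\tfrac{j\lambda}2\mathbf u_j,\qquad \boldsymbol\xi_1=\mathbf c_1.$$
By induction, $\boldsymbol\xi_1,\dots,\boldsymbol\xi_j$ lie within $(j-1)\lambda/2$ of $\mathbf c_j$. Therefore
$$(\boldsymbol\xi_{j+1}-\boldsymbol\xi_i)\cdot\mathbf u_j\ge\lambda\qquad(i\le j), \tag{8}$$
and these are admissible initial configurations.

Suppose a continuous safe closed loop exists. Let $g(\mathbf u,s)\in(S^1)^{M-1}$ list the directions of $\boldsymbol\xi_{j+1}-\boldsymbol\xi_1$ at time $st_1$. By (8), $g(\cdot,0)$ is homotopic to the identity.

Let $g_0$ be the point all of whose entries are $(0,1)$. When $g=g_0$, all UAVs have the same abscissa, and safety prevents it from being $x_0$. By compactness, $g$ avoids a small open ball $B$ about $g_0$ on the set $\{x_1=x_0\}$.

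Let $\pi:(S^1)^{M-1}\to S^{M-1}$ collapse the complement of $B$ to a point $*$. Define $G=\pi\circ g$ where $x_1\le x_0$, and $G=*$ where $x_1\ge x_0$. This map is continuous, and $G(\cdot,0)$ has degree $\pm1$. Hence $G(\cdot,1)$ is onto and takes the value $\pi(g_0)$. For that initial configuration, all UAVs have the same abscissa, at most $x_0<0$, at time $t_1$. This contradicts the definition of $t_1$. $\square$

For $M=2$, the theorem applies to any single-lane gate preceded by a chamber containing a disc of diameter $\lambda$. It does not exclude success from almost every start. It does not apply to the constant-width tube of [1].

## VII. Conclusions

In planar tubes with wall slope at most $\sigma$, initial separation above $D\sqrt{1+\sigma^2}$ guarantees distributed passage with an explicit deadline. The threshold is exact for $0<\sigma<1$. With a common clock, a fixed margin and comparable speed limits, local sensing achieves the order of the centralized optimal time.

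Sharpness for $\sigma\ge1$ and for curved tubes is not established here. Our analysis assumes exact sensing and the model (1). Unlike the controller of [1], ours have no mechanism for recovering from a conflict caused by disturbances, and they have not been flight-tested.

## VIII. Appendix

### A. Proof of Lemma 3

Glide paths lie in $\mathcal T$, and the commands respect the speed limits. Suppose two UAVs are at distance at most $D$ at time $t^*$. Let $t_0$ be the least time such that their distance is at most $R$ throughout $[t_0,t^*]$.

Call the pair *locked* when the rear UAV is holding. A lock that occurs in $[t_0,t^*]$ persists until $t^*$, since the front UAV stays ahead and is seen at every sample. By Lemma 1 with $\delta=0$, a lock at distance greater than $\kappa D$ keeps the distance greater than $D$. It suffices to find such a lock.

If $t_0=0$, the pair is locked at time $0$, and Assumption 3 applies.

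If $t_0>0$, the distance at $t_0$ equals $R$. It therefore exceeds $\kappa D$ on $[t_0,t_0+3h]$, and $t^*>t_0+3h$. Name the UAVs so that $v_{\mathrm m,i}\ge v_{\mathrm m,j}$. This window contains consecutive samples $s<s'$ of $i$ and a sample $t$ of $j$ with $s\le t<s'$. If no lock occurs in the window, then $i$ is ahead at $s$ and $s'$, while $j$ is ahead at $t$.

- If $i$ holds on $[s,s')$, then $j$ is still ahead at $s'$, a contradiction.
- If $i$ glides, then $x_i-x_j$ is nondecreasing on $[s,t]$. It is nonnegative at $s$ and nonpositive at $t$, so it vanishes throughout. Then $y_i-y_j$ changes sign, and the positions coincide at some time in the window. This is again a contradiction. $\square$

### B. Proof of Lemma 4

*Round 0.* By (3), the displacement $\kappa d\max\{z,0\}/H$ of an inner UAV is an $(\eta/3)$-Lipschitz function of its position. Inner UAVs therefore stay at mutual distances at least
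$$(1-\eta/3)\lambda=\kappa d\,\frac{1-\eta/3}{1-\eta}\ge\kappa(d+2\delta). \tag{9}$$
Consider an inner and an outer UAV with $|\Delta x|<d$. Initially $|\Delta y|>\sigma d\ge|\Delta f|$, so the outer one is higher and the inner one moves away from it. A moving UAV keeps $z\ge0$ and so stays in $\mathcal T$. Afterward, all inner UAVs have $z\le H-\kappa d$.

*Invariants.* We now use induction on rounds, with the following invariants.

- **(I1)** At the start of round $m$, riders are on stations $x\ge S_m+d$, and parked UAVs have $x\le S_m$.
- **(I2)** In a row with heights $e_1<\dots<e_r$, we have $e_k\ge(k-1)d$. Call rider $k$ *settled* if equality holds. For $k\ge2$, either rider $k-1$ is settled or $e_k-e_{k-1}\ge2d$. If $r\ge2$ and $z_r>0$, then $z_{r-1}\le-2d$.
- **(I3)** Queued UAVs have $z\ge2\kappa d$, and $y_i\ge y_j+g_{ij}$ whenever $j$ is under the queued UAV $i$.

They hold at the start of round $1$. Note that (I2) gives gaps of at least $d$ within a row.

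A UAV with release round $m$ has $S(x)=S_m$ by (4), and its target is $S_m+d$. Boarding takes place further ahead, and $S_m$ is nonincreasing. This proves (I1).

*Advance of existing rows.* Different rows remain at least $d$ apart in $x$. By (I1) and linear interpolation, they also remain at least $d$ ahead of parked and newly released UAVs.

By (2), riders with $z\le0$ keep their heights. Only the top rider of a row can have $z>0$. Its height stays at least the starting value of $w_*$, which is at least $e_{r-1}+2d$ if $r\ge2$. Thus (I2) persists.

*Advance of newly released UAVs.* By (4), a UAV that remains parked is less than $\delta$ ahead of a released one. Lemma 1 and (9) keep them at distance at least $d$.

Two UAVs released together have $|\Delta x|<\delta$. They cannot have the same value of $\lfloor e/d\rfloor$, because (3) would put them closer than $\kappa\delta+d$, contrary to (9). Their heights $e>e'$ thus satisfy
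$$e-e'>(P-1)d\ge H+d.$$
If $x$ is the abscissa of the higher one, then $e\le w_*(x)+H-\kappa d$. Consequently
$$e'<\min\{e,w_*(x)\}-(1+\kappa)d.$$
By (2), their heights differ by more than $(1+\kappa)d$ throughout the glide. By (3), their distance exceeds $d$. The same inequality establishes (I2) for the new row.

*Descent of riders.* By (I2), one tick sends $e_k$ to
$$\max\{e_k-d,\ (k-1)d\}. \tag{10}$$
Each rider therefore either descends by $d$ or ends the tick settled, and (I2) persists. Gaps are at least $d$ at both ends of the tick, and hence throughout. Heights remain nonnegative, and gaps in $x$ to other rows and to parked UAVs do not change.

A top rider with $z>0$ has $(r-1)d\le w_*$ by (I2). So each tick lowers its $z$ by $d$ or makes it nonpositive.

*Separation from queued UAVs.* A rider with $z>0$ in round $m$ is an inner UAV. By the last observation, its release round $m'$ satisfies $2d(m-m')<H$. Thus $m-m'<P$ and $S_{m'}\le S_m+d$, and its abscissa is at most $S_{m'}+(m-m'+1)d$. Throughout round $m$, therefore,
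$$\text{parked UAVs and riders with }z>0\text{ have }x\le S_m+(P+1)d. \tag{11}$$
These UAVs are at least $d$ behind every active UAV. All other riders have $z\le0$, and are separated from queued UAVs by (I3) and (3).

Inactive queued UAVs have never moved and have $z>H$. Parked UAVs and riders have $z\le H-\kappa d$, so (3) separates these classes too.

*Descent of queued UAVs.* By (I3), rule (5) never moves a UAV up, and it keeps $z\ge2\kappa d$. If $j$ is under an active $i$, then throughout the tick
$$y_i(t)\ge y_i^+\ge y_j+g_{ij}\ge y_j(t)+g_{ij}.$$
If $i$ is inactive, the gap can only grow. So (I3) persists, and such pairs stay at distance at least $\kappa d$. All other queued pairs have $|\Delta x|\ge d$.

*Boarding.* For an outer UAV, $b-f>H-2\sigma d>\kappa d$ on $[x_i,x_i+d]\cap I$. Hence $x_i+d<0$, and the boarding path lies in $\mathcal T$.

If $j$ is under $i$, then $z_j<z_i$, because $g_{ij}>\sigma d$. So nothing is under a head, and two heads have $|\Delta x|\ge d$. Their target stations are distinct and in the same order, so $|\Delta x|\ge d$ persists during boarding.

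On its first leg, a boarding UAV moves away from every queued UAV with $|\Delta x|<d$. On the other legs it has $z\le\kappa d$, and (3) separates it from all UAVs that remain queued.

It stays at least $d$ ahead of the UAVs in (11). On the first two legs it has $z\ge\kappa d$, which separates it from riders with $z\le0$. On the last leg, other rows are at least $d$ away in $x$. The riders on its own station have $z\le-d$, by (11) and the boarding test.

By (11), that row had $z\le0$ before the two descent ticks. By (10), its top rider, if any, is now settled or has $z\le-2d$. Adding a rider at $z=0$, at least $d$ above it, preserves (I2). This completes the induction and proves (ii).

If instead the head is refused, the top rider has $z>-d$ and so is settled. Then $(r-1)d>w_*(S)-d$, which is (iii).

*Information and speed.* A rider needs only the UAVs within $2d$ directly below it. By the separation of classes above, these belong to its row.

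By (11), the UAVs with $z>0$ whose abscissae differ from that of an active UAV by less than $d$ are exactly the queued ones in that strip. They can thus be recognized from their positions. Only those less than $2\kappa d$ below it affect (5). By (3), the segment inspected in the boarding test lies within $4\kappa d$ of the head.

Finally, in each tick a UAV either moves vertically by at most $\kappa d$, or advances by at most $d$ along a $\sigma$-Lipschitz graph. Its speed is therefore at most $\underline v$. This proves (i). $\square$
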